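# THE EXACT LOCAL RATE OF HEAVY BALL HARD THRESHOLDING FOR MATRIX COMPLETION FROM DETERMINISTIC SAMPLING PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local rate of iterative hard thresholding (IHT) for matrix completion is set by two extreme eigenvalues, which Vu and Raich proposed to estimate from the MANOVA law. We study these eigenvalues when the singular subspaces are random and the sampling pattern is deterministic. For every pattern, we show that they lie within an explicit angle of the eigenvalues of a rank-one problem on the same pattern. For nearly regular patterns of more than logarithmic degree that satisfy an overlap condition, we find their limits at every rank, down to the degrees of freedom. The limits undergo a phase transition. The MANOVA estimate is correct exactly when the squared normalized second singular value of the pattern is asymptotically at most the ratio of degrees of freedom to observations. Beyond this threshold a different closed formula holds. The results give asymptotically optimal Heavy Ball step sizes that do not depend on the unknown matrix, and they prove the conjecture of Vu and Raich as a special case.

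***Index Terms***— Low-rank matrix completion, Heavy Ball method, Deterministic sampling, MANOVA law, Phase transition.

## 1. INTRODUCTION

Matrix completion asks for an $m\times n$ matrix $M$ of rank $r$, given its entries on a set $\mathcal S$ of $s$ positions [1]. Iterative hard thresholding [2] alternates a gradient step with a truncated singular value decomposition. Near $M$, its rate is governed by the spectrum of a matrix built from $\mathcal S$ and the singular subspaces of $M$ [3]. Vu and Raich [4] showed that Heavy Ball (HB) momentum improves this rate. However, their step sizes involve the extreme eigenvalues, which depend on the unknown solution.

To remove this dependence, they conjectured that the smallest eigenvalue is close to the lower edge of Wachter's MANOVA law [5]. They left open when and why the estimate works. The available evidence concerns limiting spectral distributions [6, 7, 8], which do not exclude outlying eigenvalues. Convergence of the extreme eigenvalues in such Kronecker models is among the open problems listed by Kunisky [8]. The standard concentration bound [1] does control them, but it needs uniform sampling and on the order of $rm\log m$ observations.

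Less is known when the pattern is fixed in advance. On Ramanujan graphs, nuclear norm minimization succeeds under incoherence assumptions when the degree is of order $r^2$ [9] or $r^3$ [10]. The experiments in [9] also show that recovery depends strongly on the spectral gap. There are combinatorial conditions for generic completability [11]. For the related rigidity problem, Krivelevich, Lew and Michaeli [12] recently proved that regular spectral expanders are rigid in a dimension proportional to their degree. None of these results identifies a rate of convergence.

In this work, the pattern is deterministic and only the singular subspaces are random. We first bound the extreme eigenvalues for an arbitrary pattern. We then compute their limits for a broad class of patterns, which includes uniform samples, Ramanujan graphs, and graphs with community structure. This gives a necessary and sufficient condition, within that class, for the estimate in [4] to be correct. It also shows that, in this class, any constant spectral gap gives a local rate bounded away from one with only $(1+\epsilon)r(m+n-r)$ observations. Unlike the recovery guarantees in [9, 10], our convergence statements are local.

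## 2. NOTATIONS

Let $m\ge n$ and $r\ge 1$. Define
$$\rho=\frac{s}{mn},\qquad \nu=\frac{r(m+n-r)}{mn},\qquad \delta=\frac{\nu}{\rho},\qquad \phi(x)=\arcsin\sqrt x .$$
Thus $\delta$ is the number of degrees of freedom per observation. We fix $\gamma\in(0,1)$ and assume $r\le(1-\gamma)n$. The letters $c,C$ denote positive constants that depend only on $\gamma$.

The column and row spaces of $M$ are independent and uniformly distributed, and its nonzero singular values are arbitrary. We represent these spaces as the ranges of independent standard Gaussian matrices $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$. The tangent space to the rank-$r$ matrices at $M$ is $T=\{XV^T+UY^T\}$.

Let $\mathcal P_T$ and $\mathcal P_{\mathcal S}$ be the orthogonal projections onto $T$ and onto the matrices supported on $\mathcal S$. Let $G$ be the restriction of $\mathcal P_T\mathcal P_{\mathcal S}$ to $T$. Its extreme eigenvalues are
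$$\mu=\min_{0\ne Z\in T}\frac{\|\mathcal P_{\mathcal S}Z\|_F^2}{\|Z\|_F^2},\qquad L=\max_{0\ne Z\in T}\frac{\|\mathcal P_{\mathcal S}Z\|_F^2}{\|Z\|_F^2}.$$

The remaining quantities depend only on the pattern. Let $\mu_0$ and $L_0$ be the minimum and maximum of
$$\frac{\sum_{(i,j)\in\mathcal S}(\xi_i+\eta_j)^2}{\sum_{i,j}(\xi_i+\eta_j)^2},\qquad \xi\in\mathbb R^m,\ \eta\in\mathbb R^n. \tag{1}$$
These are the values of $\mu$ and $L$ when $M$ is the all-ones matrix $J$. Let $B$ be the indicator matrix of $\mathcal S$, and set
$$\hat B=\frac{B-\rho J}{\rho\sqrt{mn}},\qquad \theta=\|\hat B\|_2 .$$
For a biregular pattern, $\theta=\sigma_2(B)/\sigma_1(B)$, $\mu_0=\rho(1-\theta)$ and $L_0=\rho(1+\theta)$.

Finally, consider the submatrices of $W\in\mathbb R^{m\times n}$ obtained by keeping only the rows $\{i:(i,j)\in\mathcal S\}$ for one $j$, or only the columns $\{j:(i,j)\in\mathcal S\}$ for one $i$. We write $\tau(W)$ for the largest of their spectral norms.

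## 3. BACKGROUND

Algorithm 1 is the method of [4], where $\mathcal P_r$ denotes the best rank-$r$ approximation. Plain IHT is the case $\beta=0$.

> **Algorithm 1** HB-IHT
>
> 1: Choose $X^{(0)}$ and $X^{(1)}$
>
> 2: **for** $k=1,2,\dots$ **do**
>
> 3: $\quad X^{(k+1)}=\mathcal P_r\big(X^{(k)}-\alpha\mathcal P_{\mathcal S}(X^{(k)}-M)\big)+\beta\big(X^{(k)}-X^{(k-1)}\big)$

The *local rate* $R(\alpha,\beta)$ is the spectral radius of the linearized iteration at $M$. If $R(\alpha,\beta)<R'<1$, then iterates started close enough to $M$ have error $O(R'^k)$.

**Proposition 1.** *(Adapted from [3, 4, 13]) For $\alpha>0$ and $0\le\beta<1$, the rate $R(\alpha,\beta)$ is the largest modulus of a root of $x^2-(1+\beta-\alpha\lambda)x+\beta$, over $\lambda\in\{\mu,L\}$. If $\mu>0$, it is minimized by*
$$\alpha=\frac{4}{(\sqrt L+\sqrt\mu)^2},\qquad \beta=\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^2, \tag{2}$$
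*and the minimum is $\sqrt\beta$.*

The analysis in [4] uses the compression $H$ of $I-\mathcal P_T$ to the unobserved entries. The operators $I-H$ and $I-G$ have the same nonzero eigenvalues, so $H$ and $G$ have the same eigenvalues apart from $1$. In particular, our $\mu$ is that of [4]. On the other hand, $\lambda_{\max}(H)=1$ whenever $\rho+\nu<1$, by a dimension count, while $L$ can be much smaller. The tangent-space formulation is used for plain IHT in [13].

The edges of the MANOVA law are
$$\lambda^\pm=\Big(\sqrt{\rho(1-\nu)}\pm\sqrt{\nu(1-\rho)}\Big)^2=\sin^2\big(\phi(\rho)\pm\phi(\nu)\big).$$
The conjecture in [4] is that $\mu$ is close to $\lambda^-$ when $\rho>\nu$. The step sizes proposed there are (2) with the estimates $\hat\mu=\lambda^-$ and $\hat L=1$.

## 4. MAIN RESULTS

All proofs are given in the Appendix.

### 4.1. Arbitrary patterns

The first result says that passing from the rank-one problem (1) to rank $r$ costs an angle of at most $\phi(\nu)$, up to a small error.

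**Theorem 1.** *Let $\varepsilon=(r+\log m)^{1/6}(\log m)^{1/3}/\sqrt n$. For every pattern $\mathcal S$, with probability at least $1-2m^{-10}$,*
$$\phi(\mu_0)-\phi(\nu)-C\varepsilon\ \le\ \phi(\mu)\ \le\ \phi(\mu_0)+C\varepsilon,$$
$$\phi(L_0)-C\varepsilon\ \le\ \phi(L)\ \le\ \phi(L_0)+\phi(\nu)+C\varepsilon .$$

The theorem places no condition on the degrees of the pattern or on the aspect ratio. The error $\varepsilon$ is negligible compared with $\phi(\nu)$ once $r\gg\log m$.

**Corollary 1.** *For each $\epsilon>0$ there are $C',c'>0$, depending only on $\epsilon$ and $\gamma$, with the following property. Every pattern with*
$$mn\,\mu_0\ge(1+\epsilon)\,r(m+n-r)+C'm\log m$$
*has $\mu\ge c'\mu_0$ with probability at least $1-2m^{-10}$. In that event, IHT with unit step size converges locally at a linear rate.*

Thus $mn\mu_0$ acts as an effective number of observations. It equals $(1-\theta)s$ for a biregular pattern. The leading constant is optimal, because $\mu=0$ whenever $s<r(m+n-r)$.

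### 4.2. Exact limits and a phase transition

Consider a sequence of problems with $n\to\infty$ and $\nu\le\rho\le1-\gamma$. We make two assumptions.

- **(A1)** $s/(m\log m)\to\infty$. Uniformly, each row has $(1+o(1))\rho n$ observed entries and each column has $(1+o(1))\rho m$.
- **(A2)** $\tau(\hat B)\to0$.

Assumption (A2) holds if $\theta\to0$. It also holds, for any $\theta$, if every two rows share $o(\rho n)$ observed columns and every two columns share $o(\rho m)$ observed rows. Indeed, under (A1) this forces $\rho\to0$, and Gershgorin's theorem gives $\tau(B)^2=o(\rho^2mn)$.

**Theorem 2.** *Assume (A1) and (A2). Let $\bar\lambda=\lambda^+$ if $\rho+\nu\le1$, and $\bar\lambda=1$ otherwise. Define*
$$\mu_*=\lambda^--\rho g,\qquad L_*=\bar\lambda+\rho g,\qquad g=\begin{cases}0,&\theta\le\sqrt\delta,\\ (\theta-\sqrt\delta)^2/\theta,&\theta>\sqrt\delta.\end{cases} \tag{3}$$
*Then $(\mu-\mu_*)/\rho\to0$ and $(L-L_*)/\rho\to0$ in probability.*

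Consequently, $\hat\mu=\lambda^-$ has error $o(\rho)$ if and only if $\theta\le\sqrt\delta+o(1)$. When $\rho\to0$, the theorem takes the form
$$\frac\mu\rho=(1-t)\Big(1-\frac\delta t\Big)+o(1),\qquad \frac L\rho=(1+t)\Big(1+\frac\delta t\Big)+o(1),\qquad t=\max(\theta,\sqrt\delta). \tag{4}$$
These are the limits found by Baik, Ben Arous and Péché [14] and by Baik and Silverstein [15] for sample covariance matrices with spikes $1\pm\theta$. Their models have independent samples. Here all $s$ measurements are built from the same $m+n$ random vectors.

### 4.3. Parameter selection

The values in (3) require only the rank and one singular value computation on the pattern.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $\delta,\theta\le1-\gamma$. Use (2) with $\mu_*,L_*$ in place of $\mu,L$. Then the resulting local rate and the optimal local rate both equal*
$$\frac{\sqrt{L_*}-\sqrt{\mu_*}}{\sqrt{L_*}+\sqrt{\mu_*}}+o(1)$$
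*in probability, and they are bounded away from one. If $\theta\le\sqrt\delta$ and $\rho+\nu\le1$, the step sizes are*
$$\alpha=\frac1{\rho(1-\nu)},\qquad \beta=\frac{\nu(1-\rho)}{\rho(1-\nu)},$$
*and the rate is $\sqrt\beta+o(1)$.*

For sparse patterns below the transition, the optimal rate is therefore $\sqrt\delta+o(1)$. By comparison, the choice $\hat L=1$ gives a rate of at least $(1-\sqrt{\lambda^-})/(1+\sqrt{\lambda^-})$, which tends to one as $\rho\to0$.

## 5. EXAMPLES

**Uniform sampling.** Let $\mathcal S$ be uniform and independent of $M$, with $s\gg m\log m$ and $\nu\le\rho\le1-\gamma$. The Chernoff and matrix Bernstein inequalities [16] remain valid without replacement [17]. They give (A1) and $\theta=O(\sqrt{m\log m/s})$ with high probability. Hence $\mu=\lambda^-+o(\rho)$ at every rank. This proves the conjecture of [4], and it confirms the asymptotic rate $1-\lambda^-$ given in [7] for IHT with unit step size.

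**Explicit patterns.** The same conclusion holds for every $d$-regular bipartite Ramanujan graph with $\log n\ll d\ll n$. One example is the incidence matrix of a projective plane, for which $n=d^2-d+1$ and $\theta=\sqrt{d-1}/d$. For all $r\le(1/2-\epsilon)d$, HB-IHT then has local rate $\sqrt{2r/d}+o(1)$.

**Two communities.** Split this incidence matrix into $d$ perfect matchings. Assign each one independently to $B_1$ with probability $(1+\theta_0)/2$, and to $B_2$ otherwise. Let
$$B=\begin{bmatrix}B_1&B_2\\B_2&B_1\end{bmatrix}.$$
Any two rows, and any two columns, overlap in at most one position. The singular values of $B$ are those of $B_1\pm B_2$, so the matrix Bernstein inequality gives $\theta\to\theta_0$. Thus every limit $\theta_0\in[0,1]$ occurs in Theorem 2. Table 1 lists some values.

**Table 1.** Limits computed from (4) for $\delta=1/4$. The MANOVA estimate of $\mu/\rho$ is $0.25$ in every row.

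| $\theta$ | $\mu/\rho$ | $L/\rho$ | Optimal rate |
|---|---|---|---|
| at most $0.5$ | 0.250 | 2.250 | 0.500 |
| $0.75$ | 0.167 | 2.333 | 0.578 |
| $0.9$ | 0.072 | 2.428 | 0.706 |

**Assumption (A2) cannot be omitted.** In the same block form, let $B_2$ be a $d\times d$ regular pattern of degree $d/10$, let $B_1=J-B_2$, and let $r=d/2$. Then $\theta=4/5$ and $\delta=7/8$, so $\mu_*=\lambda^->0$. Let $\xi,\eta$ be the indicators of the first $d$ rows and columns. The tangent matrices with entries $(\xi_i-\eta_j)(U\Gamma V^T)_{ij}$, for $\Gamma\in\mathbb R^{r\times r}$, vanish on the diagonal blocks and form a space of dimension $d^2/4$. Only $d^2/5$ other entries are observed, so $\mu=0$.

## 6. CONCLUSION AND FUTURE WORK

We bounded the local conditioning of matrix completion on every sampling pattern, and determined it exactly under (A1) and (A2). In that setting, the pattern affects the optimal Heavy Ball rate only through its density and one singular value. The singular value matters only above the threshold $\theta=\sqrt\delta$. The exact limits for irregular patterns and for logarithmic degrees remain open, as do the fluctuations of $\mu$. We have not addressed initialization or noise.

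## APPENDIX

We first study tangent matrices that are polynomials of low degree in $(U,V)$, and then pass to the eigenvalues of $G$. The idea of splitting a Gaussian matrix into creation and annihilation operators on such polynomials is taken from Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [18] and the work cited there. They use it to bound norms. Here the creation part turns out to reproduce the rank-one problem (1), and the annihilation part accounts for the angle $\phi(\nu)$.

### A. Gaussian preliminaries

A *field* is a square-integrable function of $(U,V)$ with vector or matrix values. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|f\|^2=\mathbb E|f|^2$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathbb H_p$ denote the polynomial fields of degree at most $p$.

We use the following standard facts [19]. A field has an orthogonal Hermite expansion $f=\sum_kf_k$ by degree, and $\|\nabla f\|^2=\sum_kk\|f_k\|^2$. Multiplication by a Gaussian coordinate equals $\partial^*+\partial$. The derivative $\partial$ lowers the degree by one, and its adjoint $\partial^*$ raises it by one. Moreover, $\partial\partial^*-\partial^*\partial=I$, and operators belonging to different coordinates commute.

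For matrix fields $X,Y$ with $r$ columns, put
$$\mathcal VX=XV^T/\sqrt n,\qquad \mathcal UY=UY^T/\sqrt m .$$
For a pair $\psi=(X,Y)$ of sizes $m\times r$ and $n\times r$, put $\mathcal A\psi=\mathcal VX+\mathcal UY$. This field takes values in $T$. Replacing each Gaussian factor by $\partial^*$ defines $\mathcal U_+,\mathcal V_+,\mathcal A_+$. Replacing it by $\partial$ defines $\mathcal U_-,\mathcal V_-,\mathcal A_-$.

Let $\partial_{ia}$ be the derivative in $U_{ia}$. For fields $y\in\mathbb R^r$ and $z\in\mathbb R^m$, the commutation relation gives
$$\Big\|\sum_a\partial_{ia}^*y_a\Big\|^2=\|y\|^2+\sum_{a,b}\langle\partial_{ib}y_a,\partial_{ia}y_b\rangle,\qquad \Big\|\sum_i\partial^*_{ia}z_i\Big\|^2=\|z\|^2+\sum_{i,l}\langle\partial_{la}z_i,\partial_{ia}z_l\rangle. \tag{5}$$
Sum the first identity over $i$ and the second over $a$. The Cauchy–Schwarz inequality yields
$$\big|\|\mathcal U_+Y\|^2-\|Y\|^2\big|\le\frac{\|\nabla Y\|^2}m,\qquad \Big|\|\mathcal U_-^*Z\|^2-\frac rm\|Z\|^2\Big|\le\frac{\|\nabla Z\|^2}m. \tag{6}$$
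By duality in each degree,
$$\|\mathcal U_-Y\|^2\le\frac{r\|Y\|^2+\|\nabla Y\|^2}m. \tag{7}$$
The same bounds hold for $\mathcal V$, with $n$ in place of $m$. In particular, each of $\mathcal U_\pm,\mathcal V_\pm$ and their adjoints maps $f$ to a field of squared norm at most $\|f\|^2+\|\nabla f\|^2/n$.

For a nonzero $m\times n$ field $Z$, define
$$\angle Z=\arcsin\big(\|\mathcal P_{\mathcal S}Z\|/\|Z\|\big).$$
Applying Cauchy–Schwarz on $\mathcal S$ and on $\mathcal S^c$ gives $\langle Z,Z'\rangle\le\|Z\|\|Z'\|\cos(\angle Z-\angle Z')$. Therefore
$$|\angle Z-\angle Z'|\le\arcsin\big(\|Z-Z'\|/\|Z\|\big)\qquad\text{if }\|Z-Z'\|<\|Z\|. \tag{8}$$

### B. Polynomial tangent fields

Write $u_i,v_j,x_i,y_j$ for the rows of $U,V,X,Y$, viewed as column vectors. Let $\mathbb E_i$ integrate over $u_i$ only, and let $\mathbb E'_j$ integrate over $v_j$ only. Define
$$\Phi_i=\mathbb E_i[x_iu_i^T],\qquad \Psi_j=\mathbb E_j'[v_jy_j^T].$$
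Bessel's inequality gives $\|\Phi_i\|\le\|x_i\|$ and $\|\Psi_j\|\le\|y_j\|$. For a set $\Omega$ of positions, let
$$\mathcal E_\Omega(\psi)=\sum_{(i,j)\in\Omega}\Big(\frac{\|x_i\|^2}n+\frac{\|y_j\|^2}m+\frac{2\langle\Phi_i,\Psi_j\rangle}{\sqrt{mn}}\Big).$$
We write $\mathcal E$ when $\Omega$ contains all positions.

**Lemma 1.** *For $\psi\in\mathbb H_p$ and every $\Omega$, we have $\mathcal E_\Omega(\psi)\ge0$ and*
$$\big|\,\|\mathcal P_\Omega\mathcal A_+\psi\|-\mathcal E_\Omega(\psi)^{1/2}\big|\le3\sqrt{p/n}\,\|\psi\|.$$
*Moreover, $\mu_0\mathcal E(\psi)\le\mathcal E_{\mathcal S}(\psi)\le L_0\mathcal E(\psi)$.*

*Proof.* Enlarge the Hilbert space by $m+n$ orthogonal directions, one for each of the vectors $\Phi_i/\sqrt n$ and $\Psi_j/\sqrt m$. Add to each vector a component in its own new direction, so as to obtain vectors $\xi_i,\eta_j$ of norms $\|x_i\|/\sqrt n$ and $\|y_j\|/\sqrt m$. Then $\mathcal E_\Omega(\psi)=\sum_\Omega\|\xi_i+\eta_j\|^2\ge0$. Applying (1) in each coordinate proves the last claim.

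Next, define
$$\ell_{ij}=v_j^T\mathbb E_j'x_i/\sqrt n+u_i^T\mathbb E_iy_j/\sqrt m .$$
Let $w=y_j-\mathbb E_iy_j$. The Gaussian Poincaré inequality gives $\|w\|\le\|\nabla_{u_i}y_j\|$. By (5),
$$\Big\|\sum_a\partial^*_{ia}y_{ja}-u_i^T\mathbb E_iy_j\Big\|^2=\Big\|\sum_a\partial_{ia}^*w_a\Big\|^2\le2\|\nabla_{u_i}y_j\|^2 .$$
Summing over $i,j$, and treating $X$ in the same way, gives $\|\mathcal A_+\psi-\ell\|\le2\sqrt{p/n}\,\|\psi\|$.

The field $(\mathbb E_j'x_i)u_i^T$ does not depend on $v_j$, and $v_j(\mathbb E_iy_j)^T$ does not depend on $u_i$. Integrating over these two vectors first gives
$$\mathbb E\big[(v_j^T\mathbb E'_jx_i)(u_i^T\mathbb E_iy_j)\big]=\langle\mathbb E_j'\Phi_i,\mathbb E_i\Psi_j\rangle=\langle\Phi_i,\Psi_j\rangle .$$
The last step uses $\mathbb E_i\Phi_i=\Phi_i$ and $\mathbb E_j'\Psi_j=\Psi_j$. Hence
$$\mathcal E_\Omega(\psi)-\|\mathcal P_\Omega\ell\|^2=\sum_\Omega\Big(\frac{\|x_i-\mathbb E_j'x_i\|^2}n+\frac{\|y_j-\mathbb E_iy_j\|^2}m\Big).$$
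By the Poincaré inequality, this lies between $0$ and $(p/n)\|\psi\|^2$. Combining the two estimates completes the proof. ∎

Call a pair $(X,Y)$ *reduced* if $\mathcal U_+^*X=0$.

**Lemma 2.** *Let $1\le p\le m$. Every $\psi\in\mathbb H_p$ has the same image under $\mathcal A$ as some reduced pair in $\mathbb H_p$. For a reduced pair, both $\mathcal V_+X$ and $\mathcal V_-X$ are orthogonal to $\mathcal U_+Y$.*

*Proof.* Consider $\mathcal U_+^*\mathcal U=\mathcal U_+^*\mathcal U_++\mathcal U_+^*\mathcal U_-$ on the $r\times r$ fields in $\mathbb H_{p-1}$. The first term preserves degree and is positive definite by (6). The second lowers degree by two. The sum is therefore invertible, and we can solve $\mathcal U_+^*\mathcal U\Gamma=-\mathcal U_+^*X$. The pair $(X+\mathcal U\Gamma,\ Y-V\Gamma/\sqrt n)$ is reduced and has the same image as $\psi$.

The condition $\mathcal U_+^*X=0$ says that $\sum_i\partial_{ib}X_{ia}=0$ for all $a,b$. These derivatives commute with the operators in the variables $V$. Thus $\mathcal U_+^*\mathcal V_\pm X=0$. ∎

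**Lemma 3.** *If $1\le p\le cn$, $\psi\in\mathbb H_p$ and $\mathcal A\psi\ne0$, then*
$$\phi(\mu_0)-\phi(\nu)-C\sqrt{p/n}\ \le\ \angle\mathcal A\psi\ \le\ \phi(L_0)+\phi(\nu)+C\sqrt{p/n}.$$

*Proof.* We may assume that $\psi=(X,Y)$ is reduced. Put $\nu_1=(r+p)/m$, $\nu_2=(r+p)/n<1$, $Y'=Y/(1-\nu_2)$ and $\psi'=(X,Y')$. Normalize so that $x=\|X\|$ and $y=\|Y'\|$ satisfy $x^2+y^2=1$. We have
$$\mathcal A\psi-\mathcal A_+\psi'=\big(\mathcal V_-X-\nu_2\,\mathcal U_+Y'\big)+(1-\nu_2)\,\mathcal U_-Y'.$$
The two terms in the first bracket are orthogonal. By (6), (7) and Cauchy–Schwarz,
$$\frac{\|\mathcal A\psi-\mathcal A_+\psi'\|}{\sqrt{1+p/n}}\le\sqrt{\nu_2}\sqrt{x^2+\nu_2y^2}+\sqrt{\nu_1(1-\nu_2)}\sqrt{(1-\nu_2)y^2}\le\sqrt{\nu_1+\nu_2-\nu_1\nu_2}.$$
Also $\|\mathcal A_+\psi'\|^2\ge1-p/n$, by Lemma 2 and (6). Since $\nu\le1-\gamma^2$, inequality (8) applies when $c$ is small, and
$$|\angle\mathcal A\psi-\angle\mathcal A_+\psi'|\le\phi(\nu+Cp/n)\le\phi(\nu)+C\sqrt{p/n}.$$

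Finally, $\angle\mathcal A_+\psi'$ is the argument of the planar vector $(\|\mathcal P_{\mathcal S^c}\mathcal A_+\psi'\|,\|\mathcal P_{\mathcal S}\mathcal A_+\psi'\|)$. By Lemma 1, this vector is within $C\sqrt{p/n}$ of $(\mathcal E_{\mathcal S^c}(\psi')^{1/2},\mathcal E_{\mathcal S}(\psi')^{1/2})$, whose argument lies in $[\phi(\mu_0),\phi(L_0)]$. ∎

### C. From polynomial fields to eigenvalues

The next lemma smooths an eigenvector into a polynomial field. The computation is in the spirit of the IMS localization formula [20]. Its error involves only $\mathcal A_-$, which is why Theorem 1 needs no assumption on the pattern.

**Lemma 4.** *There are $C_0,c_0>0$, depending only on $\gamma$, such that the following holds for $C_0\log m\le p\le c_0n$. Suppose that an interval $\mathcal I$ contains $\angle\mathcal A\psi$ for all $\psi\in\mathbb H_p$ with $\mathcal A\psi\ne0$. Then, with probability at least $1-m^{-10}$, every eigenvalue $\lambda$ of $G$ satisfies*
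$$\operatorname{dist}(\phi(\lambda),\mathcal I)\le C\zeta,\qquad \zeta=\frac{\log m}p\sqrt{\frac{r+p}n}.$$

*Proof.* Put $h=30\log m/p$. By the choice of $C_0$ and $c_0$, we may assume that $n$ is large and that $h$ and $p/n$ are small. Note that $1/m\le\zeta\le h$. Suppose that, with probability greater than $m^{-10}$, some eigenvalue has $\operatorname{dist}(\phi(\lambda),\mathcal I)>C_1\zeta$. We show that $C_1$ is bounded by a constant.

*Step 1: an eigenvector with nonzero mean.* With probability at least $1/2$, the singular values of $U/\sqrt m$ and $V/\sqrt n$ lie in $[c,3]$ [21, Theorem II.13]. They are independent of the ranges of $U$ and $V$, which determine $G$.

Divide $[0,1]$ into $m^{20}$ equal intervals. By the pigeonhole principle, there are a number $z$ with
$$\operatorname{dist}(\phi(z),\mathcal I)>C_1\zeta \tag{9}$$
and an event $\mathcal D$ of probability at least $m^{-30}/2$ with the following property. On $\mathcal D$, the singular value bounds hold and $G$ has an eigenvalue within $m^{-20}$ of $z$.

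On $\mathcal D$, let $Z$ be a measurable choice of a corresponding eigenvector, with $|Z|=\mathbb P(\mathcal D)^{-1/2}$. Set $Z=0$ elsewhere. Then
$$\|Z\|=1,\qquad \|\mathcal P_T(\mathcal P_{\mathcal S}-z)Z\|\le m^{-20}. \tag{10}$$
Some fixed entry has $\mathbb E|Z_{ij}|\ge\mathbb P(\mathcal D)^{1/2}/m^2$. Choose the sign of $Z$ at each point so that this entry is nonnegative. Then $|\mathbb EZ|\ge m^{-17}/2$.

By the singular value bounds, $Z=\mathcal A\psi^0$ for a bounded field $\psi^0=(X^0,Y^0)$ with $U^TX^0=0$ and $\|\psi^0\|\le C$. The degree-one component of $\psi^0$ satisfies $\mathcal A_-\psi^0_1=\mathbb EZ$. Hence $\|\psi_1^0\|\ge cm^{-17}$.

*Step 2: smoothing.* Let $\mathcal O$ be the Ornstein–Uhlenbeck operator that multiplies the component of degree $k$ by $e^{-hk}$. It is a self-adjoint contraction and commutes with $\mathcal P_{\mathcal S}$. On each component, $\mathcal O\mathcal A_\pm=e^{\mp h}\mathcal A_\pm\mathcal O$.

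Put $\psi=(X,Y)=\mathcal O\psi^0$, and let $\bar\psi$ be its projection onto $\mathbb H_p$. Then $\|\psi\|\ge cm^{-17}$, and
$$\|\psi-\bar\psi\|^2+\|\nabla(\psi-\bar\psi)\|^2\le C\sup_{k>p}(1+k)e^{-2hk}\le Cm^{-59}\le Cm^{-25}\|\psi\|^2 .$$
Together with (6) and (7), this gives
$$\|\nabla\psi\|^2\le2p\|\psi\|^2,\qquad \|\mathcal A(\psi-\bar\psi)\|\le C\zeta\|\psi\|,\qquad h\|\mathcal A_-\psi\|\le C\zeta\|\psi\|. \tag{11}$$

We next bound $\|\mathcal A\psi\|$ from below. Applying $\mathcal O$ to $\mathcal U^*X^0=0$ gives $e^h\mathcal U_+^*X+e^{-h}\mathcal U_-^*X=0$. Thus $\mathcal U^*X=(1-e^{-2h})\mathcal U_-^*X$, and
$$|\langle\mathcal VX,\mathcal UY\rangle|\le\|\mathcal U^*X\|\,\|\mathcal V^*(Y^T)\|\le Ch\|\psi\|^2 .$$
By (6) and (7),
$$\|\mathcal VX\|\ge(1-\sqrt{r/n})\|X\|-2\|\nabla X\|/\sqrt n,$$
and the analogous bound holds for $\mathcal UY$. Since $h$ and $p/n$ are small, it follows that $\|\mathcal A\psi\|\ge c\|\psi\|$.

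Now let
$$\Theta=\mathcal OZ=e^{-h}\mathcal A\psi+(e^h-e^{-h})\mathcal A_-\psi .$$
By (11) and (8), we have $\|\Theta\|\ge c\|\psi\|$, $\mathcal A\bar\psi\ne0$, and
$$\operatorname{dist}(\angle\Theta,\mathcal I)\le|\angle\Theta-\angle\mathcal A\bar\psi|\le C\zeta. \tag{12}$$

*Step 3: smoothing nearly preserves the angle.* Put $\Theta'=\Theta-(e^h-e^{-3h})\mathcal A_-\psi$. Then $\|\Theta'-\Theta\|\le C\zeta\|\Theta\|$. Moreover, $\mathcal O\Theta'=e^{-2h}\mathcal A\mathcal O\psi$ takes values in $T$. Hence (10) gives
$$|\langle\Theta',(\mathcal P_{\mathcal S}-z)\Theta\rangle|=|\langle\mathcal O\Theta',(\mathcal P_{\mathcal S}-z)Z\rangle|\le m^{-20}\|\Theta'\|\le Cm^{-3}\|\Theta\|^2 .$$
Write $\chi=\angle\Theta$ and $\omega=\phi(z)$. Direct computation gives
$$\frac{\langle\Theta,(\mathcal P_{\mathcal S}-z)\Theta\rangle}{\|\Theta\|^2}=\sin(\chi-\omega)\sin(\chi+\omega),$$
$$\frac{\|(\mathcal P_{\mathcal S}-z)\Theta\|^2}{\|\Theta\|^2}=\cos^4\omega\sin^2\chi+\sin^4\omega\cos^2\chi\le\sin^2(\chi+\omega).$$
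Therefore
$$\big(|\sin(\chi-\omega)|-C\zeta\big)\sin(\chi+\omega)\le Cm^{-3}.$$
Since $\sin(\chi+\omega)\ge|\sin(\chi-\omega)|$, we obtain $|\chi-\omega|\le C(\zeta+m^{-3/2})\le C\zeta$. With (12), this contradicts (9) when $C_1$ is large. ∎

**Lemma 5.** *With probability at least $1-m^{-10}$, both $\phi(\mu)$ and $\phi(L)$ are within $C\sqrt{\log m/n}$ of their means. On this event, every $\psi\in\mathbb H_k$ with $\mathcal A\psi\ne0$ satisfies*
$$\phi(\mu)-C_k\sqrt{\log m/n}\ \le\ \angle\mathcal A\psi\ \le\ \phi(L)+C_k\sqrt{\log m/n},$$
*where $C_k$ depends only on $k$.*

*Proof.* In distribution, $T=O_1T_0O_2^T$, where $T_0$ is fixed and $(O_1,O_2)$ is Haar distributed on $SO(m)\times SO(n)$. The variables $\phi(\mu)$ and $\phi(L)$ are the minimum and maximum of $\arcsin|\mathcal P_{\mathcal S}(O_1ZO_2^T)|$ over unit matrices $Z\in T_0$. By (8) for constant fields, they are $C$-Lipschitz in $(O_1,O_2)$ for the Frobenius metric. Such a function deviates from its mean by more than $x$ with probability at most $2e^{-c(n-2)x^2}$ [22, Theorem 5.17]. This proves the first claim. Call its event $\mathcal D$.

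Let $Z=\mathcal A\psi$. Gaussian hypercontractivity [19] gives $(\mathbb E|Z|^4)^{1/4}\le3^{(k+1)/2}\|Z\|$. Hence $\|Z1_{\mathcal D^c}\|\le C_km^{-5/2}\|Z\|$. Since $Z$ takes values in $T$, the angle $\angle(Z1_{\mathcal D})$ lies between $\inf_{\mathcal D}\phi(\mu)$ and $\sup_{\mathcal D}\phi(L)$. Now apply (8). Bounded values of $m$ are covered by enlarging $C_k$. ∎

### D. Proof of Theorem 1

Take $p=\lceil C_0(r+\log m)^{1/3}(\log m)^{2/3}\rceil$. Then $\sqrt{p/n}\le C\varepsilon$ and $\zeta\le C\varepsilon$. If $p/n$ is too large for Lemmas 3 and 4, then $\varepsilon\ge c$ and the theorem is trivial. Otherwise these lemmas give the lower bound on $\phi(\mu)$ and the upper bound on $\phi(L)$.

For the other two bounds, consider $Z_{ij}=(\xi_i+\eta_j)U_{i1}V_{j1}$. This field equals $\mathcal A\psi$ for some $\psi\in\mathbb H_1$, and $\sin^2\angle Z$ is the ratio (1). Apply Lemma 5 to a minimizer and to a maximizer of that ratio. ∎

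### E. Proof of Theorem 2

Assumption (A1) implies that $\theta$ is bounded. It suffices to prove the theorem along subsequences on which $\rho,\delta,\theta,r/m$ and $r/n$ converge. There are two cases.

#### E.1. The case $\rho\to0$

In this part, $\delta$, $\theta$ and $t$ denote the limits. We prove (4), which is equivalent to the theorem because $\lambda^\pm/\rho\to(1\pm\sqrt\delta)^2$. When $\delta=0$, we read $\delta/t$ as $0$.

Take $p=\lceil\sqrt{\rho n\log m}\,\rceil$. Then $\log m=o(p)$ and $p=o(\rho n)$. Since $r\le\rho n$, the errors in Lemma 4, and in Lemma 5 for fixed $k$, are $o(\sqrt\rho)$. All operators on pairs are restricted to $\mathbb H_p$, and $o(1)$ for an operator refers to its norm.

*Step 1: operator identities.* Put
$$\mathcal F=\rho^{-1/2}\mathcal P_{\mathcal S}\mathcal A_+,\qquad \mathcal R=\rho^{-1/2}\mathcal P_{\mathcal S}\mathcal A_- .$$
For $W\in\mathbb R^{m\times n}$, define $\mathcal K_W(X,Y)=(X',Y')$ by
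$$x_i'=\sum_lW_{il}(\mathbb E_i\Psi_l)u_i,\qquad y_j'=\sum_lW_{lj}(\mathbb E_j'\Phi_l)^Tv_j .$$
This operator is symmetric and preserves degree. It satisfies $\langle\psi,\mathcal K_W\psi\rangle=2\sum_{i,j}W_{ij}\langle\Phi_i,\Psi_j\rangle$, so $\|\mathcal K_W\|\le\|W\|_2$.

Let $\mathcal K=\mathcal K_{\hat B}$ and $\mathcal J=\mathcal K_{J/\sqrt{mn}}$. By (7), $\mathcal A_-=o(1)$. Lemma 1 and (A1) then give
$$\mathcal F^*\mathcal F=I+\mathcal J+\mathcal K+o(1),\qquad \|\mathcal A\psi\|^2=\langle\psi,(I+\mathcal J)\psi\rangle+o(1)\|\psi\|^2. \tag{13}$$
Since $(r/m+r/n)/\rho\to\delta$, the second bound in (6) gives
$$\mathcal R\mathcal R^*=\delta I+o(1) \tag{14}$$
on the fields in $\mathbb H_{p-1}$ that are supported on $\mathcal S$. We also claim that
$$\mathcal R\mathcal K=o(1),\qquad \mathcal R\mathcal J=o(1). \tag{15}$$

To prove this, let $f_{lj}\in\mathbb R^r$ be column $j$ of $\mathcal V_-(\Psi_l^T)$. Then $(\mathcal V_-X')_{ij}=u_i^T\mathbb E_i\sum_lW_{il}f_{lj}$. By the definition of $\tau$ and by (7),
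$$\|\mathcal P_{\mathcal S}\mathcal V_-X'\|^2\le\sum_j\sum_{i:(i,j)\in\mathcal S}\Big\|\sum_lW_{il}f_{lj}\Big\|^2\le\tau(W)^2\sum_{j,l}\|f_{lj}\|^2\le\tau(W)^2\,\frac{r+p}n\,\|Y\|^2 .$$
The term $\mathcal U_-Y'$ is handled symmetrically, so $\|\mathcal R\mathcal K_W\|\le C\tau(W)$. Now (15) follows from (A2) and from $\tau(J/\sqrt{mn})=(1+o(1))\sqrt\rho$.

*Step 2: no eigenvalues outside the predicted interval.* Let $\psi\in\mathbb H_p$ be reduced, with $\|\psi\|=1$. Lemma 2 and (6) give $\|\mathcal A\psi\|^2=1+o(1)$. By (13), it follows that $\langle\psi,\mathcal J\psi\rangle=o(1)$. Thus, uniformly in $\psi$,
$$\rho^{-1}\sin^2\angle\mathcal A\psi=\|\mathcal F\psi+\mathcal R\psi\|^2+o(1),\qquad \|\mathcal F\psi\|^2=1+\langle\psi,\mathcal K\psi\rangle+o(1).$$
If $\delta=0$, then $\mathcal R=o(1)$, and the first quantity lies in $[1-\theta-o(1),1+\theta+o(1)]$.

If $\delta>0$, put $w=\delta/t\in(0,1]$ and $\mathcal N=\mathcal R^*\mathcal R/w$. Both $\mathcal K$ and $\mathcal N$ have norm at most $t+o(1)$. By (15), for each fixed $k$,
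$$(\mathcal K\pm\mathcal N)^k=\mathcal K^k+(\pm\mathcal N)^k+o(1).$$
These operators are symmetric, so $\limsup\|\mathcal K\pm\mathcal N\|\le2^{1/k}t$ for every $k$. Hence $\|\mathcal K\pm\mathcal N\|\le t+o(1)$.

The inequality $2|\langle\mathcal F\psi,\mathcal R\psi\rangle|\le w\|\mathcal F\psi\|^2+\|\mathcal R\psi\|^2/w$ now yields
$$\|\mathcal F\psi+\mathcal R\psi\|^2\ge(1-w)\big(1+\langle\psi,(\mathcal K-\mathcal N)\psi\rangle\big)-o(1)\ge(1-w)(1-t)-o(1),$$
$$\|\mathcal F\psi+\mathcal R\psi\|^2\le(1+w)\big(1+\langle\psi,(\mathcal K+\mathcal N)\psi\rangle\big)+o(1)\le(1+w)(1+t)+o(1).$$
In both cases, Lemmas 2 and 4 give the lower bound on $\mu$ and the upper bound on $L$ in (4).

*Step 3: both endpoints are attained.* The test fields below imitate the bidiagonal model of a spiked covariance matrix [23]. Fix a sign $\pm$. If $\theta>0$, let $\xi,\eta$ be top left and right singular vectors of $\hat B$, each of norm $1/\sqrt2$. If $\theta=0$, take any unit vector $\xi$ and $\eta=0$. Define $\psi^{(0)}$ by
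$$x_i=\xi_iU_{i1}e_1,\qquad y_j=\pm\eta_jV_{j1}e_1 .$$
Then $\|\psi^{(0)}\|=1$, $\mathcal R\psi^{(0)}=0$ and $\langle\psi^{(0)},\mathcal K\psi^{(0)}\rangle\to\pm\theta$.

By (A1), $|\hat B^T\mathbf 1|=o(\sqrt m)$, so $\mathbf 1^T\xi=o(\sqrt m)$ when $\theta>0$. For either choice of $\xi,\eta$, we get $\langle\psi^{(0)},\mathcal J\psi^{(0)}\rangle\to0$. By (13), $\|\mathcal A\psi^{(0)}\|\to1$ and $\|\mathcal F\psi^{(0)}\|^2\to1\pm\theta$. If $\delta=0$, Lemma 5 completes the proof.

If $\delta>0$, define
$$\psi^{(k+1)}=\delta^{-1/2}\mathcal R^*\mathcal F\psi^{(k)} .$$
The field $\psi^{(k)}$ has pure Hermite degree $2k+1$. Hence these fields are mutually orthogonal, and so are the fields $\mathcal F\psi^{(k)}$. For each fixed $k\ge0$, induction using (13)–(15) gives
$$\mathcal R\psi^{(k+1)}=\sqrt\delta\,\mathcal F\psi^{(k)}+o(1),\qquad \mathcal K\psi^{(k+1)}=o(1),\qquad \mathcal J\psi^{(k+1)}=o(1),$$
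$$\|\psi^{(k+1)}\|^2\to1\pm\theta,\qquad \|\mathcal F\psi^{(k)}\|^2\to1\pm\theta .$$

Let $x=\pm\sqrt\delta/t$ and $\psi=\sum_{k=0}^Nx^k\psi^{(k)}$, with $N$ fixed. Then
$$\rho^{-1}\sin^2\angle\mathcal A\psi\ \longrightarrow\ \frac{(1\pm\theta)\big[(1+x\sqrt\delta)^2\sum_{k=0}^{N-1}x^{2k}+x^{2N}\big]}{1+(1\pm\theta)\sum_{k=1}^Nx^{2k}} .$$
Now let $N\to\infty$. If $\theta>\sqrt\delta$, then $|x|<1$, and the limit is
$$\frac{(1\pm\theta)(1\pm\delta/\theta)^2}{1\pm\delta/\theta}=(1\pm\theta)(1\pm\delta/\theta).$$
If $\theta\le\sqrt\delta$, then $x=\pm1$, and the limit is $(1\pm\sqrt\delta)^2$. This includes the case $\theta=\delta=1$ with the minus sign, where the quotient is zero. Lemma 5 gives the remaining two inequalities in (4).

#### E.2. The case of a positive limiting density

Let $D_j$ be the diagonal matrix whose diagonal is column $j$ of $B$. Then $\hat B^TD_j\hat B\preceq\tau(\hat B)^2I$. Averaging over $j$ and using (A1) gives $\rho\theta^2\le(1+o(1))\tau(\hat B)^2$. Hence $\theta\to0$ and $g\to0$.

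In (1), we may shift $\xi$ and $\eta$ by opposite constants so that $\sum_i\xi_i=0$. The denominator is then $n|\xi|^2+m|\eta|^2$. The numerator is
$$(1+o(1))\rho\,(n|\xi|^2+m|\eta|^2)+2\xi^T(B-\rho J)\eta .$$
Thus $\mu_0,L_0=\rho+o(1)$. Theorem 1 gives $\mu\ge\lambda^--o(1)$ and $L\le\bar\lambda+o(1)$. If $\nu\to0$, the two bounds have the same limit and we are done. Otherwise we compute the limiting moments of $H$.

Let $P$ and $Q$ project onto the orthogonal complements of the ranges of $U$ and $V$. With indices taken cyclically,
$$\frac{\mathbb E\operatorname{tr}H^k}{mn}=\sum_{i_1,\dots,i_k}\sum_{j_1,\dots,j_k}\ \prod_l(1-B_{i_lj_l})\cdot\frac{\mathbb E\prod_lP_{i_li_{l+1}}}m\cdot\frac{\mathbb E\prod_lQ_{j_lj_{l+1}}}n. \tag{16}$$
By permutation invariance and Möbius inversion, there are coefficients $c_\pi$, indexed by the partitions of $\{1,\dots,k\}$, such that
$$\frac1m\mathbb E\prod_lP_{i_li_{l+1}}=\sum_\pi c_\pi m^{-|\pi|}\,1\{l\mapsto i_l\text{ is constant on each block of }\pi\}.$$
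Define $c_\pi'$ in the same way for $Q$. For deterministic diagonal matrices $\Lambda_l$, it follows that
$$\frac1m\mathbb E\operatorname{tr}(\Lambda_1P\cdots\Lambda_kP)=\sum_\pi c_\pi\prod_{b\in\pi}\frac1m\operatorname{tr}\prod_{l\in b}\Lambda_l. \tag{17}$$

Write $\kappa_\pi(x)$ for the partitioned free cumulant of a projection of trace $x$, and $K(\pi)$ for the Kreweras complement. A Haar-rotated projection is asymptotically free from deterministic matrices with a limiting joint distribution [24]. By [25, Theorem 14.4], the limit of (17) is therefore the same sum over noncrossing $\pi$, with coefficients $\kappa_{K(\pi)}(1-r/m)$.

Choose each $\Lambda_l$ among the indicators of $k$ disjoint sets of asymptotically equal size. These choices give an invertible triangular system for the coefficients. Hence $c_\pi=\kappa_{K(\pi)}(1-r/m)+o(1)$ for noncrossing $\pi$, and $c_\pi=o(1)$ otherwise. The analogous statement holds for $c'_\pi$.

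In (16), the product $c_\pi c'_{\pi'}$ multiplies an average of $\prod_l(1-B_{i_lj_l})$. Since $B$ has entries in $\{0,1\}$, repeated factors can be removed, which leaves $|\pi\wedge\pi'|$ factors. No two of them involve the same pair of summation variables. As in the standard counting lemma for quasirandom graphs, replacing one factor by $1-\rho$ changes the average by at most $\|B-\rho J\|_2/\sqrt{mn}=o(1)$. The average is therefore $(1-\rho)^{|\pi\wedge\pi'|}+o(1)$.

With all partitions noncrossing, the moment–cumulant formula gives
$$(1-\rho)^{|\pi\wedge\pi'|}=\sum_{\sigma\le\pi\wedge\pi'}\kappa_\sigma(1-\rho),\qquad \sum_{\pi\ge\sigma}\kappa_{K(\pi)}(x)=x^{|K(\sigma)|}.$$
Since $(1-r/m)(1-r/n)=1-\nu$, we conclude that
$$\frac{\mathbb E\operatorname{tr}H^k}{mn}=\sum_\sigma\kappa_\sigma(1-\rho)\,(1-\nu)^{|K(\sigma)|}+o(1).$$

These are the moments of a product of free projections of traces $1-\rho$ and $1-\nu$. Its law is the MANOVA law, which has a positive density on $(\lambda^-,\lambda^+)$; see [8, Section 1]. Thus each fixed open subinterval of the limiting interval contains an eigenvalue of $H$, and hence of $G$, with probability bounded away from zero. The concentration in Lemma 5 then gives $\mu\le\lambda^-+o(1)$ and $L\ge\lambda^+-o(1)$ in probability.

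Finally, if $\rho+\nu>1$, a dimension count shows that $T$ contains a nonzero matrix supported on $\mathcal S$. Hence $L=1$. ∎

### F. Proofs of Proposition 1 and the corollaries

*Proposition 1.* By [3], $\mathcal P_r(M+\Delta)=M+\mathcal P_T\Delta+O(\|\Delta\|_F^2)$. The linearized error recursion is therefore
$$E^{(k+1)}=\mathcal P_T(I-\alpha\mathcal P_{\mathcal S})E^{(k)}+\beta(E^{(k)}-E^{(k-1)}).$$
It is block triangular with respect to $T\oplus T^\perp$. The block on $T^\perp$ contributes the roots of $x^2-\beta x+\beta$, which have modulus $\sqrt\beta$. Each eigenvalue $\lambda$ of $G$ contributes the roots of $x^2-(1+\beta-\alpha\lambda)x+\beta$. Their larger modulus is at least $\sqrt\beta$ and is nondecreasing in $|1+\beta-\alpha\lambda|$. It is therefore greatest at $\lambda=\mu$ or $\lambda=L$. The minimization over $\alpha,\beta$ is Polyak's [26]. ∎

*Corollary 1.* The hypothesis gives
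$$\phi(\mu_0)-\phi(\nu)\ge\sqrt{\mu_0}-\sqrt\nu\ge\big(1-(1+\epsilon)^{-1/2}\big)\sqrt{\mu_0}.$$
It also gives $r/n\le\mu_0$ and $\log m/n\le\mu_0/C'$. Hence $\varepsilon\le2C'^{-1/3}\sqrt{\mu_0}$ for $C'\ge1$. Choose $C'$ large and apply Theorem 1. By Proposition 1, $R(1,0)=1-\mu$. ∎

*Corollary 2.* Along the subsequences of Section E, either $\rho\to0$ or $\theta\to0$. In the first case, $\mu_*/\rho$ is bounded away from zero by (4). In the second, the same follows from $g\to0$ and $\phi(\rho)-\phi(\nu)\ge\sqrt\rho\,(1-\sqrt\delta)$. Also, $L_*/\rho$ is bounded. Theorem 2 therefore gives $\mu/\mu_*\to1$ and $L/L_*\to1$ in probability. By Proposition 1, the rate is a continuous function of $(\alpha\mu,\alpha L,\beta)$, which proves the first claim.

The explicit step sizes follow from
$$\sqrt{\lambda^+}+\sqrt{\lambda^-}=2\sqrt{\rho(1-\nu)},\qquad \sqrt{\lambda^+}-\sqrt{\lambda^-}=2\sqrt{\nu(1-\rho)}.\qquad∎$$
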